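# A SHORT PROOF OF MARQUARDT'S ANGLE THEOREM

Claude

*Autonomous unpublished manuscript*

**Introduction.** In nonlinear least squares, the Gauss–Newton correction is efficient near a solution, while the steepest-descent direction is safer far from one. The method of Levenberg [5] and Marquardt [7] passes between them by adding a multiple $\lambda I$ of the identity to the normal matrix. The main theorem of [7], its Theorem 3, shows that the passage is monotone: if the normal matrix is positive definite and the gradient is not zero, the angle between the correction and the negative gradient decreases to zero as $\lambda$ grows.

This paper proves that theorem by subtracting two orthogonality relations and expanding one square. No diagonalization, differentiation, Schwarz inequality or minimum principle is needed. The argument also shows that the decrease is strict unless the gradient is an eigenvector, and that the matrix need not be symmetric, provided its quadratic form is positive.

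**Statement of problem.** Let $r$ be the vector of residuals at the current parameter values, and let $P$ be the $n\times k$ Jacobian of the model. For a correction $\delta$, the linearized sum of squares is

$$\langle\Phi(\delta)\rangle=\|r-P\delta\|^2, \tag{1}$$

the norm being Euclidean. Put $A=P^TP$ and $g=P^Tr$, so that $g$ points along the negative gradient. The damped correction $\delta(\lambda)$ is defined by

$$(A+\lambda I)\,\delta(\lambda)=g. \tag{2}$$

We assume $g\neq0$, as we must for an angle to be defined. The problem is to describe the angle $\gamma(\lambda)$ between $\delta(\lambda)$ and $g$.

Call $\lambda\ge0$ *admissible* if

$$z^T(A+\lambda I)z>0\qquad\text{for all } z\ne0. \tag{3}$$

This definition makes sense for any real square matrix $A$. The admissible values form a half-line, and for each of them (2) has a unique solution, which is not zero. If $A$ is positive definite, as in the proofs in [7], every $\lambda\ge0$ is admissible. If $A=P^TP$ is singular, every $\lambda>0$ is admissible.

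**Proofs in current use.** Take $A$ symmetric and $\|g\|=1$, and write $m_p=g^T(A+\lambda I)^{-p}g$. Marquardt diagonalizes $A$ and obtains, in this notation,

$$\cos\gamma=\frac{m_1}{m_2^{1/2}},\qquad \frac{d}{d\lambda}\cos\gamma=\frac{m_1m_3-m_2^2}{m_2^{3/2}}. \tag{4}$$

He then finds the sign of the numerator by Schwarz's inequality. For a textbook treatment see [9]. Writing the calculation without coordinates shortens it, but the derivative of the quotient and the inequality $m_2^2\le m_1m_3$ remain.

The same monotonicity occurs in the theory of antenna arrays [3]. There the vector

$$w(\lambda)=\frac{\delta(\lambda)}{g^T\delta(\lambda)} \tag{5}$$

is called a diagonally loaded beamformer, and $\cos^2\gamma=\|w\|^{-2}$ is its normalized white noise gain. A calculation like (4) is used in [6], and two other routes are available.

The first eliminates the constraint $g^Tw=1$. If the columns of $Q$ are an orthonormal basis of $g^\perp$, one derives

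$$w=g-Q(Q^TAQ+\lambda I)^{-1}Q^TAg,$$

and then proves that the last term shortens as $\lambda$ grows [10]. The second shows that $w$ minimizes $z^TAz+\lambda\|z\|^2$ subject to $g^Tz=1$ (see [1, §5]). One can then apply the usual comparison of minimizers for two penalty weights [4].

Both routes have two stages: a representation of $w$, and then a monotonicity argument for that representation. We keep the normalization (5) but dispense with the first stage, working directly from (2).

**Qualitative analysis of the problem.** The calculation (4) is awkward because $\delta$ changes length as it turns. Suppose instead that each correction is rescaled to end on the plane $g^Tz=1$, with $\|g\|=1$. Its length is then $\sec\gamma$, so comparing angles means comparing lengths. Moreover, the chord joining two such endpoints is perpendicular to $g$, so multiplying (2) by this chord removes the right-hand side, together with the scale factors.

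What remains says that the triangle formed by the origin and two distinct endpoints is obtuse at the endpoint with the larger $\lambda$. The other endpoint is therefore farther from the origin.

**The theorems and their proofs.** The numbering is that of [7], where Theorems 1 and 2 are attributed to Morrison [8]. They are included, with standard arguments, for completeness. The proof of Theorem 3 uses neither.

THEOREM 1. *Let $A=P^TP$, $g=P^Tr$ and $\lambda\ge0$, and let $\delta_0$ solve* (2). *Then $\delta_0$ minimizes $\langle\Phi\rangle$ on the ball $\|\delta\|\le\|\delta_0\|$, and hence on its boundary sphere.*

*Proof.* Write $\delta=\delta_0+h$. By (2), $P^T(r-P\delta_0)=\lambda\delta_0$. Expanding (1) therefore gives

$$\langle\Phi(\delta)\rangle-\langle\Phi(\delta_0)\rangle=\|Ph\|^2+\lambda\|h\|^2+\lambda\left(\|\delta_0\|^2-\|\delta\|^2\right),$$

which is nonnegative on the ball. ∎

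THEOREM 2. *Let $A$ be a real square matrix and $g\ne0$. For admissible $\lambda$, the length $\|\delta(\lambda)\|$ is continuous and strictly decreasing, and it tends to $0$ as $\lambda\to\infty$.*

*Proof.* For admissible $\lambda<\mu$, put $y=\delta(\mu)$ and $d=\delta(\lambda)-y$. By (2), $(A+\lambda I)d=(\mu-\lambda)y$. Thus $d\neq0$, and (3) gives $d^Ty>0$, so that $\|y+d\|>\|y\|$. Continuity and the limit follow from the continuity of matrix inversion, since $\delta(\lambda)=\lambda^{-1}(I+A/\lambda)^{-1}g$ for large $\lambda$. ∎

THEOREM 3. *Let $A$ be a real square matrix and $g\ne0$. For admissible $\lambda$ (in particular, for all $\lambda\ge0$ when $A$ is positive definite), the angle $\gamma(\lambda)$ is less than $\pi/2$, continuous and nonincreasing, and it tends to $0$ as $\lambda\to\infty$. It is strictly decreasing unless $g$ is an eigenvector of $A$, in which case it is identically zero.*

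*Proof.* Rescaling $g$ does not change $\gamma$, so let $\|g\|=1$. By (2) and (3), $g^T\delta=\delta^T(A+\lambda I)\delta>0$, whence $\gamma<\pi/2$. For admissible $\lambda<\mu$, put

$$x=\frac{\delta(\lambda)}{g^T\delta(\lambda)},\qquad y=\frac{\delta(\mu)}{g^T\delta(\mu)},\qquad d=x-y.$$

Then $\|x\|=\sec\gamma(\lambda)$, $\|y\|=\sec\gamma(\mu)$, and $d^Tg=1-1=0$. Since $(A+\lambda I)x$ and $(A+\mu I)y$ are multiples of $g$,

$$d^T(A+\lambda I)x=0,\qquad d^T(A+\mu I)y=0. \tag{6}$$

Subtracting, and using (3),

$$(\mu-\lambda)\,d^Ty=d^T(A+\lambda I)d\ \ge\ 0. \tag{7}$$

Consequently

$$\|x\|^2=\|y\|^2+2d^Ty+\|d\|^2\ \ge\ \|y\|^2+\|d\|^2. \tag{8}$$

Thus $\gamma(\lambda)\ge\gamma(\mu)$, with equality only if $x=y$.

If $x=y$, then $(A+\lambda I)y$ and $(A+\mu I)y$ are both multiples of $g$. Hence so are $y$ and $Ay$, and since $y\neq0$, $g$ is an eigenvector. Conversely, if $g$ is an eigenvector, then $\delta(\lambda)$ is a positive multiple of $g$ for every admissible $\lambda$, and $\gamma\equiv0$.

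Finally, matrix inversion is continuous. Hence $\gamma$ is continuous, and $\lambda\delta(\lambda)=(I+A/\lambda)^{-1}g\to g$ as $\lambda\to\infty$, so that $\gamma\to0$. ∎

Marquardt's proof also asserts that $\cos\gamma$ has a strictly positive derivative. This is not part of his theorem, and it requires that $g$ not be an eigenvector. Under that assumption it follows in the same way. The vector $w$ of (5) is a rational function of $\lambda$, with $g^Tw=1$ and $(A+\lambda I)w$ a multiple of $g$. Hence $g^Tw'=0$, and $(A+\lambda I)w'+w$ is a multiple of $g$. With $\|g\|=1$, it follows that

$$\frac{d}{d\lambda}\sec^2\gamma=2\,w'^Tw=-2\,w'^T(A+\lambda I)w'. \tag{9}$$

This is negative unless $w'=0$. In that event $w$, and hence $Aw$, is a multiple of $g$, so that $g$ is an eigenvector.

**Scale of measurement.** The algorithm of [7] is run in scaled variables. Let $C$ be the diagonal part of $A=P^TP$, with entries assumed positive, and put

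$$A^*=C^{-1/2}AC^{-1/2},\qquad g^*=C^{-1/2}g,\qquad \delta^*=C^{1/2}\delta.$$

Then $(A+\lambda C)\delta=g$ is equivalent to $(A^*+\lambda I)\delta^*=g^*$. Theorem 3 applies to the angle between $\delta^*$ and $g^*$ for all $\lambda>0$, and also for $\lambda=0$ if $A$ is nonsingular.

**Application to other problems.** Consider a square system of equations $f=0$, at a trial point where $f\ne0$. Suppose that the Jacobian $J$, not necessarily symmetric, satisfies $z^TJz>0$ for $z\neq0$. Theorem 3 then applies directly to the damped Newton equation

$$(J+\lambda I)\delta=-f,\qquad\lambda\ge0, \tag{10}$$

without forming $J^TJ$. The correction turns monotonically from the Newton direction toward $-f$.

The positivity assumption cannot simply be dropped, even for symmetric matrices. If $A=\operatorname{diag}(1,-2)$ and $g=(1,1)^T$, then $\delta(0)=(1,-\tfrac12)^T$ makes an acute angle with $g$, while $\delta(1)=(\tfrac12,-1)^T$ makes an obtuse one.

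**Conclusion.** The monotonicity in Marquardt's theorem is contained in the three lines (6)–(8). They use only the defining equation (2) and the positivity (3), and they identify the case of equality as well.

**Acknowledgments.** The normalization (5) is borrowed from the array literature [1], [3], [6], [10]. The passage from an inner-product inequality like (7) to a norm inequality like (8) is a familiar device for regularized monotone operators; see the treatment of the Yosida approximation in [2, Ch. II]. What is offered here is the observation that, because of (6), this device applies directly to the angle. I know of no earlier proof of Theorem 3 in this form. The accounts of [2]–[4], [6], [9] and [10] are from memory, and [5] and [8] are cited through [7]. No proof above depends on any of them.
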